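# On the Limits of Reducing the Duality Gap by Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian dual of a partly linear problem on a rectangle is a linear program when each column of the problem is monotone or quasiconcave in the nonconvex variables. The resulting bound depends on how the problem is written. We ask how fast branch and bound can reduce the duality gap under the best reformulation of this kind. A reformulation may use any number of new variables and superfluous constraints. It must have semialgebraic data and be chosen independently of the cost vector, the tolerance and the partition set. We prove that, for each such reformulation and almost every cost vector, tolerance $\varepsilon$ requires at least a constant times $\varepsilon^{-k/2}$ rectangles, where $k$ is the rank of the Hessian of the optimal value as a function of the cost vector. If the columns are concave and $k\ge1$, a constant times $\varepsilon^{-1/2}$ partition sets are required whatever their shape. For $k\ge1$, both exponents are attained for all quadratic programs on a rectangle whose constraints satisfy a linear error bound.

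**Key words:** Branch and bound, Cluster problem, Duality gap, Lagrangian bound, Partly linear programming, Reformulation

## 1. Introduction

Consider a problem with a variable cost vector,

$$v(\pi)=\min\{f(z)+\langle\pi,z\rangle\mid z\in Z\},\qquad \pi\in\Pi,\tag{OP}$$

where $\Pi\subset\mathbb R^d$ is a product of open intervals. Quadratic programs, pooling problems and many others can be rewritten in the *partly linear* form

$$\begin{aligned}v(\pi)=\min\ &\sum_{j=0}^p y_j\,[c_j(x)+\langle\pi,t_j(x)\rangle]\\ \text{s.t. }&\sum_{j=0}^p y_ja_{ij}(x)\le0,\quad i=1,\dots,m,\\ &x\in X,\quad y_0=1,\quad y\ge0,\end{aligned}\tag{PL}$$

where $X\subset\mathbb R^n$ is a compact rectangle. One can then subdivide $X$ alone and compute a Lagrangian bound on each partition set. Convergence of this method was established by Ben-Tal, Eiger and Gershovitz [1], Dür and Horst [5], and Tuy [17].

Tuy also gave two conditions on the columns of (PL), monotonicity and quasiconcavity, under which the bound is computed by a linear program. He then showed by an example that Thoai's reformulation [16] of quadratic programs, which satisfies these conditions, can give poor bounds. Following Shor [14], he stressed that a different formulation, for instance one with superfluous constraints, may do much better.

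This suggests a question that, to our knowledge, has not been raised. *Among all reformulations satisfying Tuy's conditions, how few partition sets does the best one need?*

The closest earlier work concerns the cluster problem. For a bounding rule with a given order of convergence, estimates of the number of boxes that survive near a minimizer were obtained in [4, 7, 18]. The role of the number of degrees of freedom at the minimizer is noted in [10]. Kannan and Barton [8] showed by examples that the reduced-space schemes of [5, 6] may be only of first order unless constraint propagation is used; see [11] for related results on decomposition methods. These results concern a given formulation. They leave open whether a better one would remove the difficulty.

We show that for semialgebraic data it cannot be removed in this way. The relevant quantity is

$$k(\pi)=\operatorname{rank}\nabla^2v(\pi),$$

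which depends only on (OP). For a smooth problem with a compact feasible set and a unique nondegenerate global minimizer, $k(\pi)$ is $d$ minus the number of active constraints. The idea of proving a lower bound for all formulations at once comes from Yannakakis [19]. The device of studying an unknown formulation along a smooth selection near a generic point was used for semidefinite representations by Scheiderer [13].

Section 2 specifies the reformulations allowed. Section 3 proves that each of them needs order $\varepsilon^{-k(\pi)/2}$ rectangles for almost every $\pi$. Section 4 treats partition sets of arbitrary shape when the columns are concave. Section 5 shows that both lower bounds are attained for quadratic programs with a linear error bound. In particular, Thoai's reformulation has the best possible exponent for rectangles. Section 6 gives applications to McCormick relaxations and to pooling.

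## 2. Which Reformulations are Allowed?

The functions $c_j$, the components of $t_j$, and $a_{1j},\dots,a_{mj}$ are called the *entries* of column $j$. We call (PL) a *reformulation* of (OP) if its entries are real-valued semialgebraic functions on $X$ and, for every $\pi\in\Pi$, its minimum is attained and equals $v(\pi)$. No other link between the two problems is required, and the entries need not be continuous. Equations are written as pairs of inequalities.

Set

$$L_j(x;\pi,\lambda)=c_j(x)+\langle\pi,t_j(x)\rangle+\sum_{i=1}^m\lambda_ia_{ij}(x).\tag{1}$$

The Lagrangian is $\sum_jy_jL_j$. Minimizing over $y$ shows that the Lagrangian bound on a set $M\subset X$ is

$$\beta_\pi(M)=\sup\{\alpha\mid \exists\lambda\ge0:\ L_0\ge\alpha\text{ and }L_1,\dots,L_p\ge0\text{ on }M\}.\tag{2}$$

A reformulation is *admissible* if each column $j=0,\dots,p$ satisfies one of the two conditions of [17, Corollaries 1 and 2]:

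(\*) The functions $L_j(\cdot\,;\pi,\lambda)$, $\pi\in\Pi$, $\lambda\ge0$, are all increasing or all decreasing on $X$, in the weak sense and for the componentwise order.

(#) These functions are all quasiconcave on $X$.

Different columns may satisfy different conditions. In [17] column $0$ is affine, so it satisfies (#). For an admissible reformulation and a rectangle $M$, the inequalities in (2) need only be imposed at the vertices of $M$, so (2) is a linear program.

A reformulation is *concave* if all the functions (1) with $\pi\in\Pi$, $\lambda\ge0$ are concave in $x$. It is *bilinear* if all entries are affine. Bilinear reformulations are concave, and concave ones are admissible.

Let $N(\pi,\varepsilon)$ be the least number of rectangles $M\subset X$ that cover $X$ and satisfy

$$\beta_\pi(M)\ge v(\pi)-\varepsilon .$$

Let $N^*(\pi,\varepsilon)$ be the same number when arbitrary subsets of $X$ are allowed. Either number is $+\infty$ if there is no finite cover. When branch and bound stops with tolerance $\varepsilon$, its terminal partition sets form such a cover. Lower bounds on these numbers therefore hold for every subdivision and selection rule, even if an optimal solution is known in advance.

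We write rectangles as

$$M=\{x\mid\langle u_l,x\rangle\le b_l,\ l=1,\dots,2n\},$$

where the $u_l$ are the coordinate vectors and their negatives.

We use two standard facts [2, 3]. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic function on an open subset of $\mathbb R^d$ is analytic outside a closed semialgebraic set of dimension less than $d$.

Fix a semialgebraic selection $(x(\pi),y(\pi))$ of optimal solutions of (PL). To treat slacks like the other variables, put

$$y_{p+i}(\pi)=-\sum_{j=0}^py_j(\pi)a_{ij}(x(\pi)),\qquad L_{p+i}(x;\pi,\lambda)=\lambda_i,\qquad i=1,\dots,m.$$

For $I\subset\{1,\dots,2n\}$ put $\xi_I(\pi)=(\langle u_l,x(\pi)\rangle)_{l\in I}$.

LEMMA 1. *There is an open semialgebraic set $\Omega\subset\Pi$ of full measure such that, on each connected component of $\Omega$:*

(a) *$v$, $x$, $y$, and $e\circ x$ for every entry $e$, are analytic;*

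(b) *each $y_j$, $0\le j\le p+m$, and each slack of $x(\pi)$ in the inequalities defining $X$, is either identically zero or everywhere positive;*

(c) *the maps $\nabla v$, $\xi_I$ and $(\xi_I,e\circ x)$ have constant rank, for all $I$ and all entries $e$.*

*Moreover, for $\pi,\pi^*\in\Omega$ and all $\lambda$,*

$$\sum_{j=0}^{p+m}y_j(\pi)L_j(x(\pi);\pi^*,\lambda)=v(\pi^*)+g(\pi),\tag{3}$$

*where $g(\pi):=v(\pi)+\langle\nabla v(\pi),\pi^*-\pi\rangle-v(\pi^*)\ge0$.*

*Proof.* The second fact above gives (a). On each component, remove the zero sets of those functions in (b) that do not vanish identically, and the points where a map in (c) has less than its maximal rank. These are relatively closed semialgebraic null sets.

The left side of (3) is the objective value of the feasible point $(x(\pi),y(\pi))$ under the cost vector $\pi^*$. As a function of $\pi^*$ it is affine, majorizes $v$, and agrees with $v$ at $\pi$. Hence it is the tangent to $v$ at $\pi$. □

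Being a minimum of affine functions, $v$ is concave. Taylor's formula gives

$$g(\pi)=-\tfrac12\langle\pi-\pi^*,\nabla^2v(\pi^*)(\pi-\pi^*)\rangle+O(\|\pi-\pi^*\|^3).\tag{4}$$

## 3. How Many Rectangles are Needed?

THEOREM 1. *For every admissible reformulation and almost every $\pi\in\Pi$ there is $\gamma>0$ such that*

$$N(\pi,\varepsilon)\ge\gamma\,\varepsilon^{-k(\pi)/2}$$

*for all sufficiently small $\varepsilon>0$.*

We shall prove that a rectangle with a good bound can contain a nearly optimal point $x(\pi)$ only if that point is within $O(\varepsilon)$ of $k$ independent facets. Otherwise there is a curve of optimal solutions parallel to all the nearby facets, and the multipliers lead to a contradiction along this curve. The next lemma provides the curves.

LEMMA 2. *Almost every $\pi^*\in\Omega$ has the following property. For every $I$ with $\operatorname{rank}D\xi_I(\pi^*)<k(\pi^*)$ there are an open ball $\Theta\subset\mathbb R^{d-1}$, an open interval $T$, and an analytic diffeomorphism $\psi$ of $\Theta\times T$ onto a neighbourhood of $\pi^*=\psi(\theta^*,\tau^*)$ in $\Omega$, such that:*

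(i) *$\xi_I(\psi(\theta,\tau))$ does not depend on $\tau$;*

(ii) *$\nabla^2v(\psi)\,\partial_\tau\psi$ is nowhere zero;*

(iii) *for every entry $e$, the derivative $\partial_\tau(e\circ x\circ\psi)$ is identically zero or nowhere zero;*

(iv) *if $\Xi(\theta,\tau)$ is the vector formed by the number $1$, the coordinates of $x(\psi(\theta,\tau))$ and the values of all entries at that point, then every nonempty open subinterval of $T$ contains nodes $\hat\tau_1,\dots,\hat\tau_r$ such that*

$$\Xi(\theta,\tau)=\sum_{s=1}^r\omega_s(\theta,\tau)\,\Xi(\theta,\hat\tau_s)\tag{5}$$

*for all $\tau\in T$ and all $\theta$ near $\theta^*$, with analytic functions $\omega_s$.*

*Proof.* Fix $I$ and a point $\pi^0\in\Omega$ at which $\rho:=\operatorname{rank}D\xi_I<k$. By the constant rank theorem there are analytic coordinates near $\pi^0$ in which $\ker D\xi_I$ is a fixed subspace $W$ of dimension $d-\rho$.

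Since $d-\rho>d-k$, the derivative of $\nabla v$ at $\pi^0$ does not vanish on $W$. If $(\xi_I,e\circ x)$ has rank $\rho$, the derivative of $e\circ x$ vanishes on $W$ throughout the neighbourhood. Otherwise this derivative does not vanish on $W$ at $\pi^0$.

As $W$ is not a finite union of proper subspaces, it contains a direction on which none of these finitely many nonzero linear maps vanishes. Take it as the direction of $\tau$ and shrink the neighbourhood. This gives (i)–(iii).

Let $V_\theta$ be the linear span of $\{\Xi(\theta,\tau)\mid\tau\in T\}$, and let $r=\max_\theta\dim V_\theta$. For some $\tau_1',\dots,\tau_r'$, an $r\times r$ minor of $[\Xi(\theta,\tau'_1),\dots,\Xi(\theta,\tau'_r)]$ is a nonzero analytic function of $\theta$. Hence $\dim V_{\theta^*}=r$ for almost every $\theta^*$. (If $d=1$, then $\Theta$ is a point and this is immediate.)

Take such a $\theta^*$. By analyticity in $\tau$, the vectors $\Xi(\theta^*,\tau)$ with $\tau$ in any open subinterval already span $V_{\theta^*}$. Choose a basis $\Xi(\theta^*,\hat\tau_s)$ among them. For $\theta$ near $\theta^*$ the vectors $\Xi(\theta,\hat\tau_s)$ remain independent, so they form a basis of $V_\theta$. Cramer's rule gives (5).

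For each of the finitely many $I$, countably many such neighbourhoods cover the points concerned. The lemma follows. □

LEMMA 3. *Let the reformulation be admissible and let $\pi^*$ be as in Lemma 2. There is $K$ with the following property. Suppose that $0<\varepsilon\le1/K$, $\|\pi-\pi^*\|\le\sqrt\varepsilon$, and $M\subset X$ is a rectangle with*

$$x(\pi)\in M,\qquad\beta_{\pi^*}(M)\ge v(\pi^*)-\varepsilon.$$

*Then the set $I=\{l\mid b_l-\langle u_l,x(\pi)\rangle\le K\varepsilon\}$ satisfies $\operatorname{rank}D\xi_I(\pi^*)\ge k(\pi^*)$.*

*Proof.* Suppose not. For each large integer $K=\nu$ take a counterexample $(\varepsilon_\nu,\pi_\nu,M_\nu)$. We pass to subsequences freely, and all constants below are independent of $\nu$. We may assume that $I$ is the same for all $\nu$. Let $\psi$ be given by Lemma 2, write $\pi_\nu=\psi(\theta_\nu,\tau_\nu)$, and set

$$h_\nu=\sqrt\nu\,\varepsilon_\nu,\qquad\Gamma_\nu(\tau)=x(\psi(\theta_\nu,\tau)),\qquad x'_\nu=\Gamma_\nu(\tau_\nu),\qquad x''_\nu=\Gamma_\nu(\tau_\nu+h_\nu).$$

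From now on we mostly omit the index $\nu$. We have $\varepsilon=o(h)$, $h=o(\nu\varepsilon)$ and $h\le\sqrt\varepsilon$.

For $l\in I$ the form $\langle u_l,\cdot\rangle$ is constant on $\Gamma$, by (i). For $l\notin I$ its slack at $x'$ exceeds $\nu\varepsilon$. Consequently:

(A) Points of the affine hull of $\Gamma(T)$ at distance $O(h)$ from $x'$ belong to $M$ for large $\nu$.

In particular $x''\in M$.

*Step 1. The multipliers.* By (2) there is $\lambda\ge0$ such that the functions

$$S_0=L_0(\cdot\,;\pi^*,\lambda)-v(\pi^*)+2\varepsilon,\qquad S_j=L_j(\cdot\,;\pi^*,\lambda),\quad 1\le j\le p+m,$$

are nonnegative on $M$. No bound on $\lambda$ is assumed. Let $J=\{j\mid y_j(\pi^*)>0\}$. By (3) and Lemma 1(b), for $\pi$ in the component of $\pi^*$,

$$\sum_{j\in J}y_j(\pi)S_j(x(\pi))=g(\pi)+2\varepsilon.\tag{6}$$

The points $x',x''$ correspond to parameters at distance $O(\sqrt\varepsilon)$ from $\pi^*$. So (4) and (6) give

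$$0\le S_j(x'),\,S_j(x'')\le C\varepsilon,\qquad j\in J.\tag{7}$$

*Step 2. A column that is positive further along the curve.* Fix a compact interval $T_0\subset T$ with $\tau^*$ in its interior, and let

$$R=\max_{j\in J}\ \max_{\tau\in T_0}|S_j(\Gamma(\tau))|.$$

By (ii), (4) and the concavity of $v$, the function $g(\psi(\theta^*,\cdot))$ is not identically zero on $T_0$. Hence (6) shows that $R$ is bounded away from zero.

Since $S_j(\Gamma(\tau))$ is a linear function of $\Xi(\theta_\nu,\tau)$, formula (5) with nodes in $T_0$ gives

$$S_j(\Gamma(\tau))=\sum_s\omega_s(\theta_\nu,\tau)S_j(\Gamma(\hat\tau_s)).$$

We may therefore assume that each $(S_j\circ\Gamma)/R$, $j\in J$, converges uniformly on $T_0$ to a continuous function $\sigma_j$. These limits are not all zero. By (7), $\sigma_j(\tau^*)=0$, and by (6),

$$\sum_{j\in J}y_j(\psi(\theta^*,\tau))\,\sigma_j(\tau)\ge0,\qquad\tau\in T_0.$$

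The weights are positive, so some $\sigma_j$ takes a positive value. Fix this $j$. Since $\sigma_j$ is not constant, $j\le p$.

Choose $\delta>0$ and an open subinterval of $T_0$ on which $\sigma_j>2\delta$. Apply (iv) again, now with nodes $\hat\tau_s$ in this subinterval. Put $S=S_j/R$ and $q_s=\Gamma(\hat\tau_s)$. For large $\nu$,

$$S\ge0\text{ on }M,\qquad S(q_s)>2\delta\text{ for all }s,\qquad S(x'),S(x'')=O(\varepsilon).\tag{8}$$

*Step 3. A perturbation in both directions.* Up to an additive constant, $S$ is a linear combination of the entries $c_j,t_j,a_{1j},\dots,a_{mj}$, with coefficient vector $(1,\pi^*,\lambda)/R$. Call an entry *moving* if its derivative in (iii) is nowhere zero. The other entries are constant along $\Gamma$. As $\sigma_j$ is not constant, we may assume that the coefficient of some moving entry $e$ stays bounded away from zero.

We claim that, for every sufficiently small fixed $\mu>0$, both functions

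$$S^\pm=S\pm\mu e$$

have the property required of column $j$: they are increasing, decreasing or quasiconcave, as the case may be.

This property holds for every coefficient vector in $\hat\Pi\times\mathbb R^m_+$, where

$$\hat\Pi=\{(\kappa,\kappa\pi)\mid\kappa>0,\ \pi\in\Pi\}$$

is open. If $e=a_{ij}$, it suffices that $\mu\le\inf_\nu\lambda_i/R$. If $e$ is $c_j$ or a component of $t_j$, then $R$ is bounded above as well as away from zero. In that case $(1,\pi^*)/R$ stays in a compact subset of $\hat\Pi$. This proves the claim.

The values of $e$ at $x'$, $x''$ and the $q_s$ are bounded. Take $\mu$ so small that $\mu|e|\le\delta/2$ at these points. By (8), for both signs and large $\nu$,

$$\min_sS^\pm(q_s)>\max\{S^\pm(x'),S^\pm(x'')\}.\tag{9}$$

Since $e$ is moving, there is also $\delta'>0$ such that

$$|e(x'')-e(x')|\ge\delta'h.\tag{10}$$

*Step 4. A point of $M$ where $S$ is negative.* We construct $\tilde x\in M$ such that, for both signs,

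$$S^\pm(\tilde x)\le\min\{S^\pm(x'),S^\pm(x'')\}.\tag{11}$$

If column $j$ satisfies (\*), take the componentwise minimum of $x',x''$ in the increasing case and their componentwise maximum in the decreasing case. This point lies in $M$ because $M$ is a rectangle.

Suppose that column $j$ satisfies (#). Let

$$\zeta_s=\omega_s(\theta_\nu,\tau_\nu+h)-\omega_s(\theta_\nu,\tau_\nu)=O(h).$$

By (5), $\sum_s\zeta_s=0$ and $x''-x'=\sum_s\zeta_sq_s$. By (10), $x''\ne x'$. Separating the positive and negative $\zeta_s$, we obtain

$$x''-x'=\eta(q''-q'),\qquad q',q''\in\operatorname{conv}\{q_1,\dots,q_r\},\qquad0<\eta=O(h).$$

Define $\tilde x=(x'-\eta q')/(1-\eta)$. Then

$$x'=(1-\eta)\tilde x+\eta q',\qquad x''=(1-\eta)\tilde x+\eta q'',$$

and $\tilde x\in M$ by (A). Quasiconcavity gives

$$S^\pm(x')\ge\min\{S^\pm(\tilde x),\ \min_sS^\pm(q_s)\}.$$

In view of (9), this forces $S^\pm(\tilde x)\le S^\pm(x')$. The same argument applies to $x''$, and (11) follows.

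In either case, use (11) for $S^+$ at whichever of $x',x''$ has the smaller value of $e$, and for $S^-$ at the other point. With (8) and (10) this yields

$$\begin{aligned}0\le2S(\tilde x)=S^+(\tilde x)+S^-(\tilde x)&\le S(x')+S(x'')-\mu|e(x'')-e(x')|\\&\le O(\varepsilon)-\mu\delta'h.\end{aligned}$$

Since $\varepsilon=o(h)$, this is a contradiction. □

*Proof of Theorem 1.* Let $\pi^*$ be as in Lemma 2, with $k=k(\pi^*)\ge1$; the case $k=0$ is trivial. Let $B$ be the ball of radius $\sqrt\varepsilon$ about $\pi^*$. Consider a cover of $X$ by $N$ rectangles with $\beta_{\pi^*}(M)\ge v(\pi^*)-\varepsilon$.

By Lemma 3, for small $\varepsilon$ the ball $B$ is covered by the sets

$$B_{M,I}=\{\pi\in B\mid b_l-K\varepsilon\le\langle u_l,x(\pi)\rangle\le b_l\text{ for }l\in I\},$$

where $M$ belongs to the cover and $\operatorname{rank}D\xi_I(\pi^*)\ge k$.

For each such $I$, some $k$ components of $\xi_I$ and $d-k$ coordinates of $\pi$ form a coordinate system near $\pi^*$. On $B_{M,I}$ the first $k$ of these coordinates vary by at most $K\varepsilon$, and the others by at most $2\sqrt\varepsilon$. Hence

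$$\operatorname{vol}B_{M,I}\le C\varepsilon^{k}\varepsilon^{(d-k)/2}=C'\varepsilon^{k/2}\operatorname{vol}B,$$

with $C'$ independent of $M$ and $\varepsilon$. Summing over $M$ and $I$ gives $1\le4^nC'N\varepsilon^{k/2}$. □

COROLLARY 1. *Let $f=0$, let $\Pi=\mathbb R^d$, and let $Z$ be nonempty and compact. The following are equivalent:*

(a) *some admissible reformulation has $N(\pi,\varepsilon)=o(\varepsilon^{-1/2})$ for almost every $\pi$;*

(b) *some admissible reformulation has zero duality gap on $X$ for every $\pi$;*

(c) *$\operatorname{conv}Z$ is a polytope.*

*Proof.* Under (c), the linear program over $\operatorname{conv}Z$ is a reformulation as in (b). Clearly (b) implies (a).

Under (a), Theorem 1 gives $\nabla^2v=0$ on $\Omega$. Since $\Omega$ has finitely many components, $\nabla v$ takes finitely many values $z^1,\dots,z^q$ there. The function $v$ is continuous, concave and positively homogeneous, so $v(\pi)=\min_i\langle\pi,z^i\rangle$ everywhere. Thus $\operatorname{conv}Z=\operatorname{conv}\{z^1,\dots,z^q\}$. □

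REMARK 1. The special choice of the normals $u_l$ was used only for columns satisfying (\*). If all columns satisfy (#), Theorem 1 remains true, with the same proof, when $X$ and the partition sets are polytopes described by a fixed finite list of normals. This includes rectangles intersected with a fixed polytope whose constraints are not dualized.

REMARK 2. Exceptional cost vectors must be allowed. Given $\pi^0$, add to a bilinear reformulation the superfluous constraint that the objective for $\pi^0$ be at least $v(\pi^0)$. Then $N(\pi^0,0)=1$.

REMARK 3. Quasiconcavity in (#) cannot be weakened to quasiconcavity in each variable separately, although the dual would still be a linear program. The problem $\min\{z^2-2tz\mid0\le z\le1\}$, with $0<t<1$, has $v=-t^2$ and $k=1$. Rewrite it as

$$\min\{x_1x_2-t(x_1+x_2)\mid x_1=x_2,\ x\in[0,1]^2\}.$$

Then $L_0-v=(x_1-t)(x_2-t)+\lambda(x_2-x_1)$. On each of the four rectangles with common corner $(t,t)$, this is nonnegative for one of $\lambda=0,1,-1$. Four rectangles therefore close the gap.

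## 4. Do Other Partition Sets Help?

We shall see in Section 5 that more general partition sets can lower the exponent. For concave reformulations they cannot bring it below $1/2$.

THEOREM 2. *Let the reformulation be concave. For every $\pi^*\in\Omega$ with $k(\pi^*)\ge1$ there is $\gamma>0$ such that*

$$N^*(\pi^*,\varepsilon)\ge\gamma\,\varepsilon^{-1/2}$$

*for all sufficiently small $\varepsilon>0$.*

*Proof.* Choose $u$ with $\langle u,\nabla^2v(\pi^*)u\rangle=-6$, and put $\pi=\pi^*+\sqrt\varepsilon\,u$. By (4), $\Delta:=g(\pi)>2\varepsilon$ for small $\varepsilon$.

Let $(x^1,y^1)$ and $(x^2,y^2)$ be the selected solutions, slacks included, for $\pi^*$ and $\pi$ respectively. By Lemma 1(a) and (b) there is $C>0$ such that, for small $\varepsilon$,

$$|y_j^2-y_j^1|\le\eta\,y_j^1\quad(0\le j\le p+m),\qquad\eta:=C\sqrt\varepsilon\le\tfrac12.\tag{12}$$

For the same reason the points $x_t=x^1-t(x^2-x^1)$, $1\le t\le2$, belong to $X$.

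Suppose that a set $M$ with $\beta_{\pi^*}(M)\ge v(\pi^*)-\varepsilon$ contains $x_t$ and $x_{t+h}$, where $1\le t<t+h\le2$. We show that $h<24\eta$. At least $1/(24\eta)$ such sets are then needed to cover all the points $x_t$, which proves the theorem.

By (2) there is $\lambda\ge0$ for which the concave functions

$$S_0=L_0(\cdot\,;\pi^*,\lambda)-v(\pi^*)+\Delta/2,\qquad S_j=L_j(\cdot\,;\pi^*,\lambda),\quad1\le j\le p+m,$$

are nonnegative on $M$. By (3),

$$\sum_jy_j^1S_j(x^1)=\frac\Delta2,\qquad\sum_jy_j^2S_j(x^2)=\frac{3\Delta}2.\tag{13}$$

Put

$$P=\sum_jy^1_jS_j(x_t)\ge0,\qquad U^\pm=\sum_jy_j^1\max\{\pm S_j(x^2),0\}.$$

The point $x_t$ is a convex combination of $x^2$ and $x_{t+h}$, in which $x^2$ has weight $h/(1+t+h)\ge h/3$. Concavity and nonnegativity on $M$ give $U^+\le3P/h$.

Also $x^1=(tx^2+x_t)/(1+t)$. Concavity and (13) give $t(U^+-U^-)+P\le(1+t)\Delta/2$, and hence $U^+-U^-\le\Delta-P/2$.

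Combining these estimates with (12) and (13),

$$\frac{3\Delta}2\le(1+\eta)U^+-(1-\eta)U^-=(1-\eta)(U^+-U^-)+2\eta U^+\le\Delta+P\Big(\frac{6\eta}h-\frac14\Big).$$

Since $\Delta>0$ and $P\ge0$, it follows that $h<24\eta$. □

## 5. When are the Lower Bounds Attained?

Consider the quadratic program

$$v(\pi)=\min\{f_0(x)+\langle\pi,x\rangle\mid f_i(x)\le0,\ i=1,\dots,m,\ x\in X\},\tag{Q}$$

where $f_i(x)=\langle x,Q_ix\rangle+\langle q^i,x\rangle+\kappa_i$ and $X\subset\mathbb R^d_+$ is a rectangle with nonempty interior. Write $\phi(x)=\max\{0,f_1(x),\dots,f_m(x)\}$. We assume that the feasible set $Z$ is nonempty and that a linear error bound holds:

(E) There is $C$ such that $\operatorname{dist}(x,Z)\le C\phi(x)$ for all $x\in X$.

This is the case if the constraints are linear. By [12] and compactness, it is also the case if the Mangasarian–Fromovitz condition holds at every feasible point.

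We use two bilinear reformulations.

**(P)** This is Thoai's reformulation [16, 17], formed once for $X$. Choose vectors $\alpha^i,\bar\alpha^i$ with $\alpha^i\le Q_ix\le\alpha^i+\bar\alpha^i$ on $X$. For $i=0,\dots,m$, introduce $y^i\in\mathbb R^d_+$ subject to $Q_ix-\alpha^i\le y^i\le\bar\alpha^i$, and replace $f_i(x)$ by

$$\langle x,y^i\rangle+\langle q^i+\alpha^i,x\rangle+\kappa_i.$$

**(P′)** Let $\ell_1,\ell_2,\dots$ be the forms $x_i+x_j$, $i\le j$, and let $\bar\ell$ bound them on $X$. Their squares span all quadratic forms. Hence there are affine functions $\hat f_i(x,w)$ that equal $f_i(x)$ when $w_s=\ell_s(x)^2$ for all $s$. Take $x\in X$ and $w_s\in[0,\bar\ell^{\,2}]$ as the nonconvex variables, and replace $f_i$ by $\hat f_i$. Introduce variables $y_s\ge0$ with

$$y_s=\ell_s(x),\qquad w_s=\ell_s(x)y_s.$$

THEOREM 3. *Assume* (E). *For almost every $\pi\in\mathbb R^d$ with $k(\pi)\ge1$, as $\varepsilon\to0$:*

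(a) *for* (P), *$N(\pi,\varepsilon)$ is of exact order $\varepsilon^{-k(\pi)/2}$;*

(b) *for* (P′), *$N^*(\pi,\varepsilon)$ is of exact order $\varepsilon^{-1/2}$, and this order is attained by a cover consisting of polytopes.*

*Proof.* The lower bounds are Theorems 1 and 2. For the upper bounds, let $v$ be analytic near $\pi^*$, with Hessian of constant rank $k\ge1$. Put $x^*=\nabla v(\pi^*)$ and $W=\ker\nabla^2v(\pi^*)$.

By (E) there is $\rho>0$ such that $f_0(x)+\langle\pi,x\rangle+\rho\phi(x)\ge v(\pi)$ for $x\in X$ and $\|\pi-\pi^*\|\le1$. Therefore

$$\Phi(x):=f_0(x)+\langle\pi^*,x\rangle+\rho\phi(x)-v(\pi^*)\ \ge\ v(\pi^*+u)-v(\pi^*)-\langle u,x\rangle\tag{14}$$

whenever $\|u\|\le1$. Taking $u=-\delta(x-x^*)$, with a small fixed $\delta>0$, gives $\Phi(x)\ge\frac\delta2\|x-x^*\|^2$.

The set of $\pi$ at which $x^*$ is a supergradient of $v$ is convex. By the constant rank theorem it is, near $\pi^*$, a manifold with tangent space $W$ at $\pi^*$. So it coincides with $\pi^*+W$ near $\pi^*$. For small $u\in W$, the right side of (14) thus equals $-\langle u,x-x^*\rangle$. Together these estimates give $\gamma>0$ with

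$$\Phi(x)\ge\gamma\big(\|x-x^*\|^2+\operatorname{dist}(x-x^*,W^\perp)\big),\qquad x\in X.\tag{15}$$

(a) Let $M$ be a rectangle with lower corner $r$ and diameter $h$. Replacing each $\langle x,y^i\rangle$ by $\langle r,y^i\rangle$ does not increase the Lagrangian on $M$. By linear programming duality, $\beta_{\pi^*}(M)$ is at least the value of the resulting linear program, taken as $+\infty$ if that program is infeasible. At any of its feasible points,

$$\langle r,y^i\rangle\ge\langle x,Q_ix-\alpha^i\rangle-\langle x-r,Q_ix-\alpha^i\rangle,\tag{16}$$

and the last inner product is $O(h)$. Thus $\phi(x)=O(h)$ there, and the objective value is at least $f_0(x)+\langle\pi^*,x\rangle-O(h)$. It follows that

$$\beta_{\pi^*}(M)\ge v(\pi^*)+\min_M\Phi-Ch.\tag{17}$$

Starting from $X$, divide every rectangle with $\beta_{\pi^*}(M)<v(\pi^*)-\varepsilon$ into $2^d$ equal parts. By (15) and (17), a divided rectangle has $h>\varepsilon/C$. It also lies within $O(\sqrt h)$ of $x^*$ and within $O(h)$ of the $k$-dimensional plane $x^*+W^\perp$.

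This region has volume $O(h^{k/2}h^{d-k})$, so $O(h^{-k/2})$ rectangles of diameter $h$ are divided. Summing over the levels gives $O(\varepsilon^{-k/2})$.

(b) All sets below are intersected with the rectangle of (P′). The set

$$H_0=\{\hat f_0+\langle\pi^*,x\rangle\ge v(\pi^*)-\varepsilon\}$$

has a sufficient bound, with $\lambda=0$. The sets $H_i=\{\hat f_i\ge\varepsilon/(2\rho)\}$, $i=1,\dots,m$, have bound $+\infty$.

At a point outside all these sets,

$$\Phi(x)\le-\varepsilon/2+C\max_s|w_s-\ell_s(x)^2|.$$

By (15) there is a constant $\gamma'>0$ such that each of these points satisfies, for some $s$,

$$|w_s-\ell_s(x)^2|\ge\gamma'\big(\varepsilon+(\ell_s(x)-\ell_s(x^*))^2\big).\tag{18}$$

For each $s$, divide $[0,\bar\ell\,]$ into intervals $[t,t+h]$ with

$$0<(2\bar\ell+1)h\le\gamma'\big(\varepsilon+\operatorname{dist}(\ell_s(x^*),[t,t+h])^2\big).$$

Within distance $\sqrt\varepsilon$ of $\ell_s(x^*)$ this takes $O(\varepsilon^{-1/2})$ intervals. At distances between $2^j\sqrt\varepsilon$ and $2^{j+1}\sqrt\varepsilon$ it takes $O(1+2^{-j}\varepsilon^{-1/2})$. The total is $O(\varepsilon^{-1/2})$.

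Since $(t+h)^2-t^2\le2\bar\ell h$, every point satisfying (18) lies in one of the polytopes

$$\{t\le\ell_s\le t+h,\ w_s\ge(t+h)^2+h\},\qquad\{t\le\ell_s\le t+h,\ w_s\le t^2-h\}.$$

On these two polytopes we have, respectively, for all $y_s\ge0$,

$$(w_s-\ell_sy_s)+(t+h)(y_s-\ell_s)\ge h,\qquad(\ell_sy_s-w_s)+t(\ell_s-y_s)\ge h.$$

The left sides are linear combinations of the equations of (P′). Scaling the multipliers shows that each polytope has bound $+\infty$. Together with $H_0,\dots,H_m$, these polytopes form the required cover. □

Thus, although the bounds from (P) can be poor on a given rectangle [17], no admissible reformulation improves its exponent for rectangles under the assumptions of Theorem 3. The cover in (b) is built from $x^*$ and $v(\pi^*)$. It shows that Theorem 2 is sharp, but it is not an algorithm.

REMARK 4. The lower bounds concern a reformulation that stays fixed during the search. If (P) is formed anew on each rectangle $M$, with $\alpha^i$ the componentwise minimum of $Q_ix$ on $M$, the last term of (16) is $O(h^2)$. The count in (a) then gives $O(1)$ divided rectangles per level, and $O(\log(1/\varepsilon))$ in all. This is the known effect of second-order bounds [4, 7, 18]. Theorem 1 shows that, for almost every $\pi$ with $k(\pi)\ge1$, no admissible reformulation prepared in advance can replace this updating.

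## 6. Applications

I. *McCormick Relaxations with Branching on One Group of Variables.* Consider

$$\min\{F_\pi(x,y)\mid G(x,y)\le0,\ x\in X,\ y\in D\},$$

assumed feasible. Here $D$ is a polytope, $F_\pi$ and $G$ are affine in each of $x$ and $y$, and $F_\pi$ is affine in $\pi$. Keeping $D$ out of the Lagrangian gives the bound

$$\beta^D_\pi(M)=\sup_{\lambda\ge0}\ \min_{M\times D}\,\{F_\pi+\langle\lambda,G\rangle\}.$$

Write $y$ as a convex combination of the vertices of $D$, and take the weights as new variables. This is a bilinear reformulation. Its bound (2) equals $\beta_\pi^D(M)$, with $\alpha$ the multiplier of the equation that the weights sum to one. Hence Theorems 1 and 2 apply to $\beta^D_\pi$.

For a rectangle $M$, the minimax theorem identifies $\beta_\pi^D(M)$ with the least mean value of $F_\pi$ over probability measures on $M\times D$ for which the mean of $G$ is nonpositive. The means of $x$, $y$ and $xy^T$ under such a measure satisfy McCormick's inequalities [9] for $M$ and any rectangle containing $D$. So the McCormick bound is at most $\beta_\pi^D(M)$.

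Consequently, for almost every $\pi$, a McCormick algorithm that branches only on $x$ and keeps the initial bounds on $y$ needs at least $\gamma\varepsilon^{-k(\pi)/2}$ rectangles as $\varepsilon\to0$. The exponent cannot be lowered by adding finitely many valid bilinear constraints in advance.

II. *The Pooling Problem.* A single pool mixes $d\ge2$ additives in proportions $x_1,\dots,x_d$. It sends a flow $y_j$, at unit cost $\pi_j$, to product $j$. Each product is made up to volume $U>d$ with a free inert filler, and product $j$ must contain at least one unit of additive $j$. The problem is

$$\min\Big\{\langle\pi,y\rangle\ \Big|\ x_jy_j\ge1\ (j=1,\dots,d),\ \sum_jx_j=1,\ x\in[0,1]^d,\ y\in[0,U]^d\Big\}.$$

For $\pi$ near $(1,\dots,1)$, the Cauchy–Schwarz inequality gives

$$v(\pi)=\Big(\sum_j\sqrt{\pi_j}\Big)^2,$$

attained with $x_j$ proportional to $\sqrt{\pi_j}$ and $y_j=1/x_j$. The Hessian of $v$ is a nonsingular diagonal matrix plus a matrix of rank one. It is singular because $v$ is homogeneous of degree one. Hence $k(\pi)=d-1$.

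For almost all these costs, every admissible reformulation of this one-pool problem therefore needs at least $\gamma\varepsilon^{-(d-1)/2}$ rectangles as $\varepsilon\to0$. By Application I and Remark 1, this covers the formulation of [1] and the pq-formulation [15], when only the proportions are subdivided and the flow bounds are not updated. Strengthening such a formulation in advance may improve the constant $\gamma$, but cannot lower the exponent $(d-1)/2$.
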